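# Entropy and Width Bounds for Zeroth-Order Stochastic Nonconvex Nonsmooth Composite Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

This work studies how many stochastic function values are needed to find an approximate stationary point of a Lipschitz function plus a convex regularizer. Chen, Yu and Huang proved the bound $\mathcal O(d^{3/2}\delta^{-1}\epsilon^{-3})$ for a proximal criterion and a conditional gradient criterion. It has since been lowered to $\mathcal O(d\delta^{-1}\epsilon^{-3})$, which is optimal in the worst case. We prove two instance-dependent bounds that go below this rate.

First, $\mathcal O(\ell\epsilon^{-2})$ evaluations suffice for both criteria, where $\ell$ is a description length of the objective. This gives $\mathcal O(\epsilon^{-2}\log\frac1{\delta\epsilon})$ for every semialgebraic objective. For a class of $N$ objectives it gives $\mathcal O(\epsilon^{-2}\log N)$, even at $\delta=0$, and we prove a matching lower bound.

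Second, for every Lipschitz objective, a projection-free algorithm meets the conditional gradient criterion with $d$ replaced by a squared Gaussian width. On the $\ell_1$ ball, this replaces $d$ by $\log d$.

## 1 Introduction

We consider the stochastic composite problem

$$
\min_{x\in\mathbb R^d}\ \phi(x):=F(x)+h(x),\qquad F(x)=\mathbb E_{\xi\sim\mathcal P}[f_\xi(x)].\tag{1}
$$

The losses $f_\xi$ are Lipschitz, need not be convex or smooth, and are accessible only through their values. The regularizer $h$ is convex and known.

Chen et al. (2025) introduced two targets for this problem: the $(\gamma,\delta,\epsilon)$-proximal Goldstein stationary point (PGSP) and the $(\delta,\epsilon)$-conditional gradient Goldstein stationary point (CGGSP). Their Theorems 3 and 5 reach these targets with $\mathcal O(d^{3/2}\delta^{-1}\epsilon^{-3})$ evaluations. The best current bound is $\mathcal O(d\delta^{-1}\epsilon^{-3})$, due to Li et al. (2026) for PGSP and to Buzaglo and Kornowski (2026) for CGGSP under a convex constraint. Zhang et al. (2026) and Xia and Yuan (2026) give matching lower bounds for Goldstein stationarity in suitable parameter ranges. In those ranges, further progress must distinguish between instances.

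We show that the rate $d\delta^{-1}\epsilon^{-3}$ is far from optimal for the objectives and regularizers that motivate (1).

**The objective.** The entire factor $d\delta^{-1}\epsilon^{-1}$ can be replaced by a description length $\ell$ of $F$. Our zeroth-order exponentially weighted averaging algorithm (0-EWA) queries at a stationary point of a weighted average of candidate objectives. Either that point is nearly stationary for $F$, or the query improves the weights. For a fixed Lipschitz empirical risk built from ReLU activations and hinge, ramp or cross-entropy losses, $\ell=\mathcal O(\log\frac1{\delta\epsilon})$. The dependence on $\delta$ then improves exponentially, and the dependence on $\epsilon$ by a full power.

**The regularizer.** For CGGSP and an arbitrary Lipschitz $F$, the dimension can be replaced by the squared Gaussian width $w^2$ of a convex set containing the outputs of the linear minimization oracle. The bound of our zeroth-order perturbed conditional gradient algorithm (0-PCG) is never worse than the best known one. For $\ell_1$ and nuclear norm constraints it is much smaller.

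Table 1 lists the results. They concern function evaluations: 0-PCG also needs only polynomially many linear minimizations, whereas the computation in 0-EWA can be exponential in $\ell$.

**Table 1: Function evaluation complexity, with the Lipschitz constant, diameter and initial gap suppressed.**

| Reference | Instances | Criterion | Complexity |
|---|---|---|---|
| Chen et al. (2025) | All | Both | $\mathcal O(d^{3/2}\delta^{-1}\epsilon^{-3})$ |
| Li et al. (2026) | All | PGSP | $\mathcal O(d\delta^{-1}\epsilon^{-3})$ |
| Buzaglo and Kornowski (2026) | Convex constraint | CGGSP | $\mathcal O(d\delta^{-1}\epsilon^{-3})$ |
| Theorem 2 | Description length $\ell$ | Both | $\mathcal O(\ell\epsilon^{-2})$ |
| Corollary 1 | Fixed definable $F$ | Both | $\mathcal O(\epsilon^{-2}\log\frac1{\delta\epsilon})$ |
| Theorems 1 and 3 | $N$ candidates | Both, even $\delta=0$ | $\Theta(\epsilon^{-2}\log N)$ |
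| Theorem 4 | All | CGGSP | $\mathcal O(w^2\delta^{-1}\epsilon^{-3})$ |
| Theorem 4 | Any $F$, $\ell_1$ ball | CGGSP | $\mathcal O(\delta^{-1}\epsilon^{-3}\log d)$ |

### 1.1 Paper Organization

Section 2 fixes the assumptions and the gradient estimators. Section 3 recalls the stationarity criteria and states the lower bound. Sections 4 and 5 treat 0-EWA and 0-PCG, and Section 6 concludes. Related works and all proofs are in the appendix.

## 2 Preliminaries

### 2.1 Problem Formulation

We use the assumptions of Chen et al. (2025) throughout. Let $\mathcal B_d(x,r)$ denote the closed Euclidean ball.

**Assumption 1.** Each $f_\xi$ is $L_\xi$-Lipschitz, and $\mathbb E L_\xi^2\le G^2$.

**Assumption 2.** The function $h:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is closed and convex, and is finite at a given point $x^{(h)}$.

**Assumption 3.** For some $R>0$, the inequality $h(x)>h(x^{(h)})+G\|x-x^{(h)}\|$ holds outside $\mathcal B:=\mathcal B_d(x^{(h)},R)$.

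**Remark:** Let $F'$ be any $G$-Lipschitz function, such as $F$. Outside $\mathcal B$, the function $F'+h$ exceeds its value at $x^{(h)}$. By lower semicontinuity it has a minimizer, and all its minimizers lie in $\mathcal B$.

A *query* specifies two points and receives the values of $f_\xi$ at both, for a fresh sample $\xi$. It counts as two function evaluations.

### 2.2 Fundamentals of Nonsmooth Analysis

Write $\partial F$ for the Clarke subdifferential. For $\delta\ge0$, the Goldstein subdifferential is

$$
\partial_\delta F(x)={\rm conv}\bigcup_{y\in\mathcal B_d(x,\delta)}\partial F(y).
$$

It is a compact convex subset of $\mathcal B_d(0,G)$. We also use the standard facts that $\partial F$ is upper semicontinuous and that $\partial h$ has a closed graph.

### 2.3 Zeroth-Order Gradient Estimation

Let $F_\delta(x)$ be the average of $F$ over $\mathcal B_d(x,\delta)$, and let $u$ be uniform on the unit sphere. The function $F_\delta$ is $G$-Lipschitz and continuously differentiable, with

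$$
\nabla F_\delta(x)=\frac d\delta\,\mathbb E[F(x+\delta u)u]\in\partial_\delta F(x)\tag{2}
$$

(Lin et al., 2022). We use the spherical and Gaussian estimators

$$
\hat g_\delta(x)=\frac d{2\delta}[f_\xi(x+\delta u)-f_\xi(x-\delta u)]u,\qquad
\tilde g_\nu(x)=\frac1{2\nu}[f_\xi(x+\nu Z)-f_\xi(x-\nu Z)]Z,
$$

where $Z\sim\mathcal N(0,I_d)$. Their means are $\nabla F_\delta(x)$ and $\mathbb E\nabla F(x+\nu Z)$, respectively.

Their squared norms are of order $dG^2$, which is the source of the factor $d$ in the best previous bounds. We rely instead on two dimension-free properties.

**Lemma 1.** For all $x,a\in\mathbb R^d$, $\ \mathbb E\langle\hat g_\delta(x),a\rangle^2\le9G^2\|a\|^2$.

**Lemma 2.** Let $\Psi:\mathbb R^d\to[0,\infty)$ be convex, with $\mathbb E\Psi(rZ)\le\kappa r^2$ for every $r\in\mathbb R$. Then, for all $v,x\in\mathbb R^d$,

$$
\Psi(v)\le\pi\kappa\|v\|^2,\qquad \mathbb E\Psi(\tilde g_\nu(x))\le27\kappa G^2.
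$$

## 3 Goldstein Stationary Points for Composite Optimization

**Definition 1 (Chen et al., 2025).** Let

$$
\mathcal G_{\gamma h}(x,g)=\frac{x-{\rm prox}_{\gamma h}(x-\gamma g)}\gamma,\qquad
\mathcal W_h(x,g)=\sup_y\,[h(x)-h(y)+\langle g,x-y\rangle].
$$

A point $x$ is a **$(\gamma,\delta,\epsilon)$-PGSP** if some $g\in\partial_\delta F(x)$ satisfies $\|\mathcal G_{\gamma h}(x,g)\|\le\epsilon$. It is a **$(\delta,\epsilon)$-CGGSP** if some such $g$ satisfies $\mathcal W_h(x,g)\le\epsilon$.

Both criteria are controlled by the residual

$$
\mathcal R_\delta(x)={\rm dist}\big(0,\partial_\delta F(x)+\partial h(x)\big),
$$

which Buzaglo and Kornowski (2026) use in the constrained case.

**Proposition 1.** For all $\delta\ge0$, $\gamma>0$ and $x\in\mathcal B$,

$$
\min_{g\in\partial_\delta F(x)}\|\mathcal G_{\gamma h}(x,g)\|\le\mathcal R_\delta(x),\qquad
\min_{g\in\partial_\delta F(x)}\mathcal W_h(x,g)\le2R\,\mathcal R_\delta(x).
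$$

The following lower bound is the benchmark for both of our algorithms.

**Theorem 1 (Lower Bound).** Let $1\le p\le d$ and $M\ge16$ be integers, and suppose

$$
0<\epsilon\le G/16,\qquad 0\le\delta\le R/(8M),\qquad 0<\gamma\le R/(16\epsilon).
$$

Let $h$ be the indicator of $\Omega=[-R/\sqrt p,R/\sqrt p]^p\times\{0\}^{d-p}$. There are $N=M^p$ instances satisfying Assumptions 1–3 with the following property. If a randomized algorithm makes $T$ queries and, on each instance, returns a $(\gamma,\delta,\epsilon)$-PGSP or a $(\delta,R\epsilon/2)$-CGGSP with probability at least $2/3$, then

$$
T\ge\frac{G^2\log N}{640\,\epsilon^2}.
$$

## 4 Zeroth-Order Exponentially Weighted Averaging (0-EWA) Algorithm

A *dictionary* is a finite or countable family of $G$-Lipschitz functions $F^i$, with weights $\rho_i>0$ that sum to one. Additive constants play no role, so we normalize $F^i(x^{(h)})=0$. The objective need not belong to the dictionary, and no model of the noise is required.

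> **Algorithm 1: 0-EWA**
>
> **Inputs:** A dictionary, a radius $\delta>0$ and a number of iterations $T$.
>
> **Initialize:** $\rho_{0,i}=\rho_i$ and $\eta=1/(64G^2)$.
>
> **For** $t=0,\ldots,T-1$:
>
> 1. Let $x_t$ be the lexicographically first minimizer of $\sum_i\rho_{t,i}F^i_\delta+h$.
> 2. Set $v_{t,i}=\nabla F^i_\delta(x_t)$ and $\bar v_t=\sum_i\rho_{t,i}v_{t,i}$.
> 3. Make one query to obtain $g_t=\hat g_\delta(x_t)$.
> 4. Update the weights by
> $$s_{t,i}=\eta\Big\langle v_{t,i}-\bar v_t,\ g_t-\frac{v_{t,i}+\bar v_t}2\Big\rangle,\qquad \rho_{t+1,i}\propto\rho_{t,i}\exp\big(s_{t,i}-s_{t,i}^2/2\big).$$
>
> **Output:** $x_{\widetilde T}$ for a uniformly random $\widetilde T\in\{0,\ldots,T-1\}$.

Solving a consensus of candidate models and then testing the solution is an idea of Goldberg and Roth (2016), who applied it to equilibria of games. Step 4 is a second-order form of exponential weights for the square loss (see Appendix A).

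For a finitely supported distribution $Q$ on the dictionary, put

$$
\alpha(Q)^2=\sup_{x\in\mathcal B}\sum_iQ_i\|\nabla F^i_\delta(x)-\nabla F_\delta(x)\|^2.
$$

**Definition 2.** The **description length** of $F$ is

$$
\ell_{\delta,\epsilon}(F)=\inf\{{\rm KL}(Q\,\|\,\rho):\alpha(Q)\le\epsilon/2\}.
$$

In particular, $\ell_{\delta,\epsilon}(F)\le\log(1/\rho_i)$ whenever $\nabla F^i_\delta$ is within $\epsilon/2$ of $\nabla F_\delta$ on $\mathcal B$.

**Theorem 2 (Convergence of 0-EWA Algorithm).** Under Assumptions 1–3, the output of Algorithm 1 lies in $\mathcal B$ and satisfies, for every $Q$,

$$
\mathbb E\,\mathcal R_\delta(x_{\widetilde T})^2\le
\mathbb E\,{\rm dist}\big(0,\nabla F_\delta(x_{\widetilde T})+\partial h(x_{\widetilde T})\big)^2
\le3\alpha(Q)^2+\frac{256G^2\,{\rm KL}(Q\,\|\,\rho)}T.\tag{3}
$$

Hence $\mathbb E\mathcal R_\delta(x_{\widetilde T})\le\epsilon$ as soon as

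$$
T\ge1024\,G^2\,\ell_{\delta,\epsilon}(F)\,\epsilon^{-2}.
$$

In expectation, the output is then a $(\gamma,\delta,\epsilon)$-PGSP for every $\gamma>0$ and a $(\delta,2R\epsilon)$-CGGSP.

We next bound the description length. A function is *definable* if its graph is first-order definable, with real parameters, in $(\mathbb R,+,\cdot,<,\exp)$. Examples are all semialgebraic functions and all finite expressions in arithmetic operations, $\max$, $\exp$ and $\log$.

A *$p$-parameter family* is a set of $G$-Lipschitz functions $f^\theta$, indexed by a subset of $\mathcal B_p(0,1)$, such that $|f^\theta-f^{\theta'}|\le H\|\theta-\theta'\|$ on $\mathcal B_d(x^{(h)},2R)$.

**Corollary 1.** Let $0<\delta\le R$, $0<\epsilon\le G$ and $\Lambda=\log(2+8H\sqrt d/(\delta\epsilon))$. With a suitable dictionary, Algorithm 1 achieves $\mathbb E\mathcal R_\delta(x_{\widetilde T})\le\epsilon$ with the following numbers of evaluations.

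1. If $F$ belongs to a known $p$-parameter family: $\mathcal O(p\Lambda G^2\epsilon^{-2})$.
2. If every $f_\xi$ belongs to a known $p$-parameter family, and $\mathcal P$ is arbitrary and unknown: $\mathcal O(p\Lambda G^4\epsilon^{-4})$.
3. If $F$ is definable: at most $C_FG^2\epsilon^{-2}\log\frac{2GR}{\delta\epsilon}$.

In item 3, one dictionary serves all definable objectives. The constant $C_F$ depends only on $d$ and on a formula defining $F$, and not on the real parameters in that formula.

**Comparison with Existing Results:** Theorem 3 of Chen et al. (2025) bounds the proximal gradient mapping at $\nabla F_\delta$. Eq. (3) controls the same quantity for every stepsize, with no explicit dependence on $d$, $\delta$ or the initial gap. Relative to Li et al. (2026), it replaces $d\delta^{-1}\epsilon^{-1}$ by $\ell$. Item 2 applies to population risks. There $p$ is the dimension of one data point, and the model dimension $d$ enters only through $\Lambda$.

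The description length need not be known.

**Proposition 2.** Let $\epsilon\le G$. Algorithm 1 has a restarted version that does not use the description length and has two properties.

1. It returns a point with $\mathcal R_\delta>\epsilon$ with probability at most $1/10$.
2. If $\ell_{\delta,\epsilon/7}(F)<\infty$, then with probability at least $4/5$ it returns a point with $\mathcal R_\delta\le\epsilon$ within $\mathcal O(G^2(d+\ell_{\delta,\epsilon/7}(F))\epsilon^{-2})$ evaluations.

**Remark:** Alternate the queries of this procedure with those of the method of Li et al. (2026), run to expected accuracy $\epsilon/10$, and stop when either one returns. This gives a PGSP with probability at least $7/10$, at no more than twice the smaller of the two costs. The worst-case optimal rate is therefore retained.

For a finite class, the Goldstein radius can be removed altogether.

**Theorem 3 (Convergence of 0-EWA Algorithm at Radius Zero).** Let Assumptions 1–3 hold, and let $F$ belong to a known class of $N\ge2$ functions that are $G$-Lipschitz. There are a radius $\nu>0$ and a map $\Gamma:\mathcal B\to\mathcal B$, depending only on the class, $h$, $\mathcal B$ and $\epsilon$, with the following property. If Algorithm 1 is run with uniform weights, radius $\nu$ and $T\ge768G^2\epsilon^{-2}\log N$, then

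$$
\Pr\big[\mathcal R_0(\Gamma(x_{\widetilde T}))\le\epsilon\big]\ge2/3.
$$

**Comparison with Lower Bounds:** Theorem 1 of Chen et al. (2025) shows that both criteria are intractable at $\delta=0$ over all Lipschitz functions. By Theorem 3, objectives that can be encoded in $b$ bits need only $\mathcal O(bG^2\epsilon^{-2})$ evaluations. The radius $\nu$ may be very small, so this result uses exact sample values.

Our Theorem 1 shows that the bound $G^2\epsilon^{-2}\log N$ in Theorems 2 and 3 is optimal up to an absolute constant. Its instances share one defining formula. Taking $M=\lfloor R/(8\delta)\rfloor$ shows that the order $\epsilon^{-2}\log\frac1{\delta\epsilon}$ in item 3 of Corollary 1 is also optimal when $\delta/R\le\epsilon/G\le1/128$.

## 5 Zeroth-Order Perturbed Conditional Gradient (0-PCG) Algorithm

We now allow an arbitrary Lipschitz objective and use no dictionary. Fix a compact convex set $\Omega$ that contains a minimizer of $h+\langle g,\cdot\rangle$ for every $\|g\|\le G$. When $h$ is a constraint, we take its feasible set. The choice $\Omega=\mathcal B$ is always valid. Define

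$$
D={\rm diam}\,\Omega,\qquad w=\mathbb E\max_{y\in\Omega}\langle Z,y\rangle,\qquad
\mathcal L(g)\in\arg\min_{y\in\Omega}[h(y)+\langle g,y\rangle],
$$

where the linear minimization oracle (LMO) $\mathcal L$ is a measurable selection. The Gaussian width $w$ satisfies $D/\sqrt{2\pi}\le w\le D\sqrt d$.

> **Algorithm 2: 0-PCG**
>
> **Inputs:** A radius $0<\delta\le D$ and integers $K,n,m\ge1$.
>
> **Initialize:** $x_0\in\Omega\cap{\rm dom}\,h$, $\ \beta=\delta/(2D)$, $\ \sigma=5G\sqrt n$ and $\nu=\delta/(8\sqrt{dm})$.
>
> **For** $k=0,\ldots,K-1$:
>
> 1. Set $S_0=0$.
> 2. For $t=1,\ldots,n$, draw fresh $Z_1,\ldots,Z_m\sim\mathcal N(0,I_d)$ and $s\sim{\rm Uniform}[0,1]$, and set
> $$y_t=\frac1m\sum_{j=1}^m\mathcal L\Big(\frac{S_{t-1}+\sigma Z_j}t\Big),\qquad g_t=\tilde g_\nu\big(x_k+s\beta(y_t-x_k)\big),\qquad S_t=S_{t-1}+g_t.$$
> 3. Draw $I$ uniformly from $\{1,\ldots,n\}$ and set $x_{k+1}=x_k+\beta(y_I-x_k)$.
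>
> **Output:** $x_{\widetilde K}$ for a uniformly random $\widetilde K\in\{0,\ldots,K-1\}$.

The outer loop is the anchored online-to-nonconvex conversion of Li et al. (2026) and Buzaglo and Kornowski (2026). The inner loop is an averaged follow-the-perturbed-leader method (Kalai and Vempala, 2005; Hazan and Minasyan, 2020). The improvement comes from Lemma 2, which lets us treat the estimation noise as a small increase in the Gaussian perturbation.

**Theorem 4 (Convergence of 0-PCG Algorithm).** Let Assumptions 1–3 hold, and let $\Delta\ge\phi(x_0)-\min\phi$. The output of Algorithm 2 satisfies

$$
\mathbb E\min_{g\in\partial_\delta F(x_{\widetilde K})}\mathcal W_h(x_{\widetilde K},g)
\le\frac{2D\Delta}{\delta K}+\frac{19Gw}{\sqrt n}+\frac{2GD}{\sqrt m}.\tag{4}
$$

For $0<\epsilon\le D\min\{G,\Delta/\delta\}$, choose $K=\lceil6D\Delta/(\delta\epsilon)\rceil$, $n=\lceil(57Gw/\epsilon)^2\rceil$ and $m=\lceil(6GD/\epsilon)^2\rceil$. The output is then a $(\delta,\epsilon)$-CGGSP in expectation, obtained with

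$$
2Kn=\mathcal O\big(w^2G^2D\Delta\,\delta^{-1}\epsilon^{-3}\big)
$$

function evaluations and $Knm$ LMO calls.

**Comparison with Constrained Optimization:** Theorem 6.2 of Buzaglo and Kornowski (2026) uses $\mathcal O(dD^3G^2\Delta\delta^{-1}\epsilon^{-3})$ evaluations. Theorem 4 replaces $d$ by $w^2/D^2\le d$, with no additional condition on $F$. Standard Gaussian estimates give the following values.

| Set $\Omega$ | Previous factor | New factor $w^2/D^2$ |
|---|---|---|
| $\ell_1$ ball or simplex | $d$ | $\mathcal O(\log d)$ |
| Polytope with $V$ vertices | $d$ | $\mathcal O(\min\{d,\log V\})$ |
| Nuclear norm ball in $\mathbb R^{d_1\times d_2}$ | $d_1d_2$ | $\mathcal O(d_1+d_2)$ |

The factor $w^2$ cannot be reduced in general. In Theorem 1, take $M=16$ and $\delta=R/128$, and write $\epsilon'=R\epsilon/2$ for the target gap. Those instances have $w^2=2pR^2/\pi$ and admit $\Delta=8\epsilon'$ at $x_0=0$. Both bounds are then of order $G^2w^2/\epsilon'^2$. We do not claim that the full product in Theorem 4 is optimal for every $\Omega$, or that the LMO count is optimal.

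## 6 Conclusion

We have given two ways to go below the rate $d\delta^{-1}\epsilon^{-3}$ for zeroth-order composite optimization. The description length of the objective replaces $d\delta^{-1}\epsilon^{-1}$ for both criteria, and this bound is tight. The squared Gaussian width replaces $d$ for the conditional gradient criterion on every Lipschitz objective. It remains open which classes admit the first bound with polynomial computation.

# Appendix

## A Related Works

**Zeroth-Order Nonconvex Nonsmooth Optimization:** Lin et al. (2022) connected randomized smoothing to Goldstein stationarity. Kornowski and Shamir (2024) obtained linear dependence on $d$ through the conversion of Cutkosky et al. (2023). Liu et al. (2024) introduced the constrained criteria that Chen et al. (2025) extended to regularizers. For definable objectives, Davis et al. (2020) prove asymptotic convergence of the stochastic subgradient method. Chzhen and Schechtman (2026) study its deterministic rates in the semialgebraic case.

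**Aggregation Methods:** Goldberg and Roth (2016) bound the query complexity of approximate equilibria in terms of the description length of a game. Foster and Rakhlin (2020) reduce decision making to online regression. Our weight update and its analysis follow the approach of Vovk (1990), with a second-order correction in the spirit of Cesa-Bianchi et al. (2007) and Audibert (2009). Theorem 2 combines these ideas with the directional bound of Lemma 1.

**Perturbation Methods:** The analysis of follow-the-perturbed-leader through a smoothed potential follows Abernethy et al. (2014). For convex two-point optimization, Shamir (2017) showed that $\ell_1$ geometry permits logarithmic dependence on the dimension when the losses are Lipschitz in the Euclidean norm.

**Lower Bounds:** The linear Gaussian noise in Theorem 1 follows Duchi et al. (2015). Its logarithmic factor reflects noisy binary search, as in Foster et al. (2019).

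## B Supporting Lemmas

**Proof of Lemma 1.** Fix $\xi$, write $L=L_\xi$, and set

$$
\chi(u)=\frac{f_\xi(x+\delta u)-f_\xi(x-\delta u)}{2\delta}.
$$

This function is odd and $L$-Lipschitz, and $\hat g_\delta(x)=d\chi(u)u$. If $d=1$, the claim follows from $|\chi|\le L$.

For $d\ge2$, the Poincaré inequality on the sphere states that ${\rm Var}(\psi)\le\mathbb E\|\nabla\psi\|^2/(d-1)$. Applying it to $\chi$ and to $\chi^2$ gives

$$
\mathbb E\chi^2\le\frac{L^2}{d-1},\qquad
\mathbb E\chi^4\le(\mathbb E\chi^2)^2+\frac{4L^2\,\mathbb E\chi^2}{d-1}\le\frac{5L^4}{(d-1)^2}.
$$

Also $\mathbb E\langle u,a\rangle^4\le3\|a\|^4/d^2$. By Cauchy–Schwarz,

$$
\mathbb E_u\langle\hat g_\delta(x),a\rangle^2\le\frac{\sqrt{15}\,d}{d-1}L^2\|a\|^2\le9L^2\|a\|^2.
$$

Averaging over $\xi$ finishes the proof. ∎

**Proof of Lemma 2.** The hypothesis at $r=0$ gives $\Psi(0)=0$. For $v\ne0$, the conditional mean of $\sqrt{\pi/2}\,\|v\|Z$ given the sign of $\langle Z,v\rangle$ is $\pm v$. Nonnegativity and Jensen's inequality give

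$$
\Psi(v)\le\Psi(v)+\Psi(-v)\le2\,\mathbb E\Psi\big(\sqrt{\pi/2}\,\|v\|Z\big)\le\pi\kappa\|v\|^2.
$$

For the second claim we use the Maurey–Pisier inequality (Pisier, 1986, Theorem 2.2). It states that if $U$ is a locally Lipschitz map with $U(Z)$ integrable, $\psi$ is convex, and $Z'$ is an independent copy of $Z$, then

$$
\mathbb E\psi\big(U(Z)-\mathbb EU(Z)\big)\le\mathbb E\psi\Big(\frac\pi2U'(Z)Z'\Big).
$$

Fix $\xi$ and write $L=L_\xi$. Put $\chi(z)=[f_\xi(x+\nu z)-f_\xi(x-\nu z)]/(2\nu)$ and $U(z)=\chi(z)z$, so that $\tilde g_\nu(x)=U(Z)$. Since $\chi$ is odd and $L$-Lipschitz, the Gaussian Poincaré inequality gives $\mathbb E\chi(Z)^2\le L^2$. By integration by parts, $v:=\mathbb EU(Z)=\mathbb E\nabla\chi(Z)$ has norm at most $L$.

We have $U'(Z)Z'=\chi(Z)Z'+\langle\nabla\chi(Z),Z'\rangle Z$. Taking $\psi=\Psi(2\,\cdot)$ and using convexity,

$$
\mathbb E\Psi\big(2(U(Z)-v)\big)\le\tfrac12\mathbb E\Psi\big(2\pi\chi(Z)Z'\big)+\tfrac12\mathbb E\Psi\big(2\pi\langle\nabla\chi(Z),Z'\rangle Z\big).
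$$

Conditioning on $Z$ bounds the first expectation by $4\pi^2\kappa L^2$.

In the second expectation, $\langle\nabla\chi(Z),Z'\rangle$ has the conditional law of $\|\nabla\chi(Z)\|\zeta$, where $\zeta\sim\mathcal N(0,1)$ is independent of $Z$. The function $r\mapsto\mathbb E_\zeta\Psi(2\pi r\zeta Z)$ is even and convex, so it is nondecreasing for $r\ge0$. The second expectation is therefore at most $\mathbb E\Psi(2\pi L\zeta Z)$. Conditioning on $\zeta$ bounds this by $4\pi^2\kappa L^2$.

Combining these bounds with the first claim,

$$
\mathbb E\Psi(U(Z))\le\tfrac12\Psi(2v)+\tfrac12\mathbb E\Psi\big(2(U(Z)-v)\big)\le(2\pi+2\pi^2)\kappa L^2\le27\kappa L^2.
$$

Averaging over $\xi$ finishes the proof. ∎

## C Proof of Proposition 1

Take any $g\in\partial_\delta F(x)$ and $q\in\partial h(x)$. Since $x={\rm prox}_{\gamma h}(x+\gamma q)$ and the proximal operator is nonexpansive, $\|\mathcal G_{\gamma h}(x,g)\|\le\|g+q\|$.

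Since $\|g\|\le G$, the remark in Section 2.1 shows that the supremum defining $\mathcal W_h(x,g)$ is attained at some $y\in\mathcal B$. Convexity of $h$ gives

$$
\mathcal W_h(x,g)\le\langle g+q,x-y\rangle\le2R\|g+q\|.
$$

Minimizing over $g$ and $q$ proves both claims. ∎

## D Proof of Theorem 1

**The instances.** Put $a=R/\sqrt p$, $c=8\epsilon/\sqrt p$ and $x^{(h)}=0$. Let each of $z_1,\ldots,z_p$ range over $M$ equally spaced points of $[-a/2,a/2]$, including the endpoints. With $\Pi$ the projection onto $\Omega$, define

$$
F^z(x)=c\sum_{i=1}^p|x_i-z_i|,\qquad f_\xi(x)=F^z(x)+\langle\zeta,\Pi x\rangle+b.
$$

Here $\xi=(\zeta,b)$, where $\zeta\sim\mathcal N(0,\frac{G^2}{4p}I_p)$ occupies the first $p$ coordinates and $b\sim\mathcal N(0,9G^2R^2)$ is independent of $\zeta$. We may take $L_\xi=8\epsilon+\|\zeta\|$, so $(\mathbb EL_\xi^2)^{1/2}\le G$. Assumptions 2 and 3 hold because $\Omega\subset\mathcal B$.

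**A stationary point reveals most of $z$.** For a point $x$, let

$$
J=\{i\le p:|x_i-z_i|>4\delta/\sqrt p\},\qquad e_i={\rm sign}(x_i-z_i).
$$

Any $x'\in\mathcal B_d(x,\delta)$ differs from $x$ by more than $4\delta/\sqrt p$ in at most $p/16$ coordinates. On the remaining coordinates in $J$, every $g\in\partial F^z(x')$ has $e_ig_i=c$. Since $|g_i|\le c$ always,

$$
\sum_{i\in J}e_ig_i\ge c\,(|J|-p/8).\tag{5}
$$

This inequality is linear in $g$, so it holds for all $g\in\partial_\delta F^z(x)$.

Suppose $i\in J$ and $e_ig_i>0$. By symmetry assume $e_i=1$. Then $x_i+a\ge a/2\ge\gamma c\ge\gamma g_i$, which has two consequences.

- The $i$-th coordinate of $\Pi(x-\gamma g)$ is at most $x_i-\gamma g_i$. Hence the $i$-th coordinate of $\mathcal G_{\gamma h}(x,g)$ is at least $g_i$.
- For $x\in\Omega$, the gap $\mathcal W_h(x,g)=\sum_{j\le p}\max_{|y_j|\le a}g_j(x_j-y_j)$ is a sum of nonnegative terms, and its $i$-th term is at least $ag_i/2$. For $x\notin\Omega$ the gap is infinite.

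If $g$ certifies either criterion in the theorem, it follows that $\sum_{i\in J}(e_ig_i)_+\le\sqrt p\,\epsilon=cp/8$. By (5), $|J|\le p/4$. The grid spacing $a/(M-1)$ exceeds $8\delta/\sqrt p$, so rounding $x$ to the grid recovers at least $3p/4$ coordinates of $z$.

Draw $z$ uniformly, and let $\mathcal T$ be the transcript, including the algorithm's random seed. Let $r_i$ be the probability that rounding the output recovers $z_i$. Then $\sum_ir_i\ge\frac23\cdot\frac{3p}4=\frac p2$. Fano's inequality and $M\ge16$ give

$$
\sum_{i=1}^pI(z_i;\mathcal T)\ge\sum_{i=1}^p(r_i\log M-\log2)\ge\frac p4\log M.\tag{6}
$$

**Each query reveals little.** The difference $f_\xi(x)-f_\xi(\Pi x)$ depends on neither $z$ nor $\xi$. We may therefore assume that all query points lie in $\Omega$.

Let $P_z$ be the law of $\mathcal T$. Let $P_z^{-i}$ be its law when the term $c|x_i-z_i|$ is deleted from the losses. The latter law does not depend on $z_i$. Since the coordinates of $z$ are independent,

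$$
I(z_i;\mathcal T)\le I(z_i;\mathcal T\mid z_{-i})\le\mathbb E_z\,{\rm KL}(P_z\,\|\,P_z^{-i}).\tag{7}
$$

For a query $(x,y)$, the deleted term contributes $m_x=c|x_i-z_i|$ and $m_y=c|y_i-z_i|$ to the two answers. The same contributions arise from shifting $(\zeta,b)$ by

$$
\zeta'=\frac{(m_x-m_y)(x-y)}{\|x-y\|^2},\qquad b'=m_x-\langle\zeta',x\rangle,
$$

where ratios are read as zero if $x=y$. We have $\|\zeta'\|\le c|x_i-y_i|/\|x-y\|\le c$ and $|b'|\le3cR$. By data processing, the divergence between the two laws of the answer is at most

$$
\frac{2p\|\zeta'\|^2}{G^2}+\frac{b'^2}{18G^2R^2}
\le\frac{128\epsilon^2}{G^2}\cdot\frac{(x_i-y_i)^2}{\|x-y\|^2}+\frac{32\epsilon^2}{pG^2}.
$$

The sum over $i$ is at most $160\epsilon^2/G^2$.

Now apply the chain rule to each divergence in (7). All the resulting expectations are taken under the same law $P_z$, so

$$
\sum_iI(z_i;\mathcal T)\le160\,T\epsilon^2/G^2.
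$$

Together with (6) and $\log N=p\log M$, this proves the theorem. ∎

## E Proof of Theorem 2

The series $\sum_i\rho_{t,i}F^i_\delta$ and the series of its gradients converge locally uniformly. Its sum is thus $G$-Lipschitz and continuously differentiable. By Section 2.1, $x_t$ exists and lies in $\mathcal B$. Optimality gives $-\bar v_t\in\partial h(x_t)$, so by (2),

$$
\mathcal R_\delta(x_t)\le{\rm dist}\big(0,\nabla F_\delta(x_t)+\partial h(x_t)\big)\le e_t:=\|\nabla F_\delta(x_t)-\bar v_t\|.\tag{8}
$$

Write $a_{t,i}=v_{t,i}-\bar v_t$ and $\alpha_{t,i}=\|\nabla F_\delta(x_t)-v_{t,i}\|$. Let $\mathbb E_t$ denote expectation given the history before query $t$. We have three relations:

$$
\sum_i\rho_{t,i}s_{t,i}=-\frac\eta2\sum_i\rho_{t,i}\|a_{t,i}\|^2,\qquad
\mathbb E_ts_{t,i}=\frac\eta2(e_t^2-\alpha_{t,i}^2),\qquad
\mathbb E_ts_{t,i}^2\le\frac\eta4\|a_{t,i}\|^2.\tag{9}
$$

The first follows from $s_{t,i}=\eta\langle a_{t,i},g_t-\bar v_t\rangle-\frac\eta2\|a_{t,i}\|^2$ and $\sum_i\rho_{t,i}a_{t,i}=0$. The second follows from unbiasedness. For the third, Lemma 1 and $\|v_{t,i}+\bar v_t\|\le2G$ give $\mathbb E_ts_{t,i}^2\le\eta^2(3G+G)^2\|a_{t,i}\|^2$, and $16\eta G^2=1/4$.

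For every real $s$,

$$
e^{s-s^2/2}\le1+s+s^2/2.
$$

Indeed, $s-s^2/2\le\log(1+s)$ for $s\ge0$, while $e^s\le1+s+s^2/2$ for $s\le0$. By (9), the normalizer $C_t=\sum_i\rho_{t,i}\exp(s_{t,i}-s_{t,i}^2/2)$ therefore satisfies

$$
\mathbb E_tC_t\le1-\Big(\frac\eta2-\frac\eta8\Big)\sum_i\rho_{t,i}\|a_{t,i}\|^2\le1.
$$

The variable $\log C_t$ is integrable, since it lies between $\sum_i\rho_{t,i}(s_{t,i}-s_{t,i}^2/2)$ and $1/2$. Jensen's inequality gives $\mathbb E\log C_t\le0$.

Next, (9) and $\|a_{t,i}\|^2\le2e_t^2+2\alpha_{t,i}^2$ imply

$$
\mathbb E_t\big[s_{t,i}-s_{t,i}^2/2\big]\ge\frac\eta4e_t^2-\frac{3\eta}4\alpha_{t,i}^2.
$$

Summing the logarithms of the weight updates, we obtain

$$
\mathbb E\log\frac{\rho_{T,i}}{\rho_i}\ge\frac\eta4\sum_{t=0}^{T-1}\mathbb E\big[e_t^2-3\alpha_{t,i}^2\big].
$$

Average this inequality over $i\sim Q$. On the left,

$$
\sum_iQ_i\log\frac{\rho_{T,i}}{\rho_i}={\rm KL}(Q\,\|\,\rho)-{\rm KL}(Q\,\|\,\rho_T)\le{\rm KL}(Q\,\|\,\rho).
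$$

On the right, $\sum_iQ_i\alpha_{t,i}^2\le\alpha(Q)^2$ because $x_t\in\mathcal B$. Hence

$$
\frac1T\sum_{t=0}^{T-1}\mathbb Ee_t^2\le3\alpha(Q)^2+\frac{4\,{\rm KL}(Q\,\|\,\rho)}{\eta T}.
$$

With (8) and $4/\eta=256G^2$, this is (3). Taking the infimum over $Q$ with $\alpha(Q)\le\epsilon/2$ bounds the right side by $\frac34\epsilon^2+\frac14\epsilon^2$ for the stated $T$. Jensen's inequality and Proposition 1 give the remaining claims. ∎

## F Proof of Corollary 1

Put $\mathcal B^+=\mathcal B_d(x^{(h)},2R)$ and $\tau=\delta\epsilon/(4\sqrt d)$. For a unit vector $a$ we have $\mathbb E|\langle u,a\rangle|\le1/\sqrt d$. Thus (2) gives

$$
\sup_{\mathcal B^+}|f-f'|\le\tau\quad\Longrightarrow\quad
\sup_{\mathcal B}\|\nabla f_\delta-\nabla f'_\delta\|\le\frac{\sqrt d\,\tau}\delta=\frac\epsilon4.\tag{10}
$$

By Theorem 2, it suffices to bound the description length in each case.

**Proof of Item 1:** A maximal $\tau/H$-separated subset of the parameter set is a net of size $N\le(1+2H/\tau)^p$. Use the corresponding functions with uniform weights. By (10), $\ell_{\delta,\epsilon}(F)\le\log N\le p\Lambda$.

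**Proof of Item 2:** Let $k=\lceil16G^2/\epsilon^2\rceil$. Use uniform weights on the $N^k$ averages of ordered $k$-tuples from the same net.

Round each $f_\xi$ to the first net function within $\tau$ of it on $\mathcal B^+$. Let $Q$ be the law of $k$ independent rounded samples. Fix $x\in\mathcal B$. Under $Q$, the candidate's smoothed gradient at $x$ is an average of $k$ independent vectors of norm at most $G$. By (10), their common mean is within $\epsilon/4$ of $\nabla F_\delta(x)$. Therefore

$$
\alpha(Q)\le\epsilon/4+G/\sqrt k\le\epsilon/2,\qquad {\rm KL}(Q\,\|\,\rho)\le k\log N\le kp\Lambda.
$$

**Proof of Item 3:** The real exponential field is o-minimal (Wilkie, 1996). Consequently, the sets defined by one formula, as its parameters vary, form a class of finite VC dimension (Laskowski, 1992).

Enumerate the countably many parameter-free formulas $\varphi_j(x,r,\theta)$ with $x\in\mathbb R^d$ and $r\in\mathbb R$. Let $\mathcal F_j$ consist of the $G$-Lipschitz functions $f$ with $f(x^{(h)})=0$ whose subgraph $\{(x,r):r\le f(x)\}$ is defined by $\varphi_j$ for some real vector $\theta$. Let $v_j$ be the VC dimension of the class defined by $\varphi_j$.

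Choose a $\tau/(4G)$-net $X$ of $\mathcal B^+$ with $|X|\le(1+16GR/\tau)^d$. Let $Y$ be the grid of spacing $\tau/2$ in $[-2GR,2GR]$ that starts at the left endpoint, so $|Y|\le1+8GR/\tau$.

Suppose two members of $\mathcal F_j$ have subgraphs with the same trace on $X\times Y$. They differ by at most $\tau/2$ on $X$, and hence by at most $\tau$ on $\mathcal B^+$. By the Sauer–Shelah lemma, the number $N_j$ of traces is at most $(1+|X||Y|)^{v_j}$.

For every $j$, put one representative of each trace in the dictionary, with weight $2^{-j}/N_j$. Normalizing these weights can only increase them. If $F$ is definable, then $F-F(x^{(h)})\in\mathcal F_j$ for some $j$ determined by a formula for $F$. By (10),

$$
\ell_{\delta,\epsilon}(F)\le j\log2+v_j\log(1+|X||Y|)\le C(j,d)\log\frac{2GR}{\delta\epsilon}.\qquad∎
$$

## G Proof of Proposition 2

At stage $j=1,2,\ldots$, set $T_j=2^j\lceil1440dG^2/\epsilon^2\rceil$. Run Algorithm 1 afresh for $T_j$ iterations to obtain a point $x$. Average $T_j$ fresh copies of $\hat g_\delta(x)$ to obtain $\bar g$. Return $x$ if ${\rm dist}(0,\bar g+\partial h(x))\le3\epsilon/4$, and otherwise go to the next stage.

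Summing Lemma 1 over a basis gives $\mathbb E\|\hat g_\delta(x)\|^2\le9dG^2$. By Chebyshev's inequality,

$$
\Pr\big[\|\bar g-\nabla F_\delta(x)\|>\epsilon/4\big]\le2^{-j}/10.
$$

With probability at least $9/10$, all these estimates are accurate to $\epsilon/4$. Any returned point then has $\mathcal R_\delta\le\epsilon$, which proves item 1.

Consider the first stage with $T_j\ge1024G^2\ell_{\delta,\epsilon/7}(F)(7/\epsilon)^2$. By (3) and Markov's inequality, its point satisfies ${\rm dist}(0,\nabla F_\delta(x)+\partial h(x))\le\epsilon/2$ except with probability $4/49<1/10$. Such a point passes the test whenever $\bar g$ is accurate. Summing the geometric stage costs proves item 2. ∎

## H Proof of Theorem 3

For $r\ge0$, let $A_r^i$ be the set of $x\in\mathcal B$ with ${\rm dist}(0,\partial_rF^i(x)+\partial h(x))\le\epsilon$. These sets increase with $r$. We first show that

$$
x_n\in A^i_{r_n},\quad x_n\to x,\quad r_n\to r\quad\Longrightarrow\quad x\in A^i_r.\tag{11}
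$$

Choose $g_n\in\partial_{r_n}F^i(x_n)$ and $q_n\in\partial h(x_n)$ with $\|g_n+q_n\|\le\epsilon$. By Carathéodory's theorem, $g_n$ is a convex combination of $d+1$ Clarke subgradients at points of $\mathcal B_d(x_n,r_n)$. These points, subgradients and coefficients are bounded, and so is $q_n$. Pass to a subsequence on which they all converge. Closedness of the graphs of $\partial F^i$ and $\partial h$ gives (11).

Let $J\subset\{1,\ldots,N\}$ satisfy $\bigcap_{i\in J}A_0^i=\emptyset$. By (11) and compactness of $\mathcal B$, we also have $\bigcap_{i\in J}A_r^i=\emptyset$ for all small $r>0$. There are finitely many sets $J$, so one radius $\nu>0$ works for all of them.

For $x\in\mathcal B$, put $J(x)=\{i:x\in A_\nu^i\}$. By the choice of $\nu$, the set $\bigcap_{i\in J(x)}A_0^i$ is nonempty, where an intersection over no indices means $\mathcal B$. Let $\Gamma(x)$ be a point of this set that depends only on $J(x)$. The map $\Gamma$ is measurable because each $A_\nu^i$ is closed, again by (11).

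If $F=F^i$, then Theorem 2 with $Q$ concentrated at $i$ gives

$$
\Pr[x_{\widetilde T}\notin A_\nu^i]\le\frac{256G^2\log N}{T\epsilon^2}\le\frac13.
$$

On the complementary event, $i\in J(x_{\widetilde T})$, and so $\Gamma(x_{\widetilde T})\in A_0^i$. ∎

## I Proof of Theorem 4

**Smoothed potentials.** Define

$$
V_0(S)=\max_{y\in\Omega}\langle-S,y\rangle,\qquad
V_t(S)=\max_{y\in\Omega}[\langle-S,y\rangle-th(y)]\quad(t\ge1),
$$

and put $\Phi_t(S)=\mathbb EV_t(S+\sigma Z)$. Each $V_t$ is convex and Lipschitz, and

$$
V_t(S+S')\le V_t(S)+V_0(S').\tag{12}
$$

Each $\Phi_t$ is convex and smooth, with $\Phi_t\ge V_t$ by Jensen's inequality. Moreover $\Phi_0(0)=\sigma w$, and $\nabla\Phi_t(S)=-\mathbb E\mathcal L((S+\sigma Z)/t)$ for $t\ge1$.

Consider the nonnegative convex function

$$
\Psi_{t,S}(v)=\Phi_t(S+v)-\Phi_t(S)-\langle\nabla\Phi_t(S),v\rangle.
$$

A sum of independent Gaussians is Gaussian, so (12) gives

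$$
\mathbb E\Psi_{t,S}(rZ)=\mathbb EV_t\big(S+\sqrt{\sigma^2+r^2}\,Z\big)-\mathbb EV_t(S+\sigma Z)
\le\big(\sqrt{\sigma^2+r^2}-\sigma\big)w\le\frac{wr^2}{2\sigma}.
$$

Lemma 2 therefore applies to every $\Psi_{t,S}$ with $\kappa=w/(2\sigma)$.

**Regret in one outer iteration.** Fix $k$ and write $x=x_k$. Let $\tilde F(y)=\mathbb EF(y+\nu Z)$. Given the past and $y_t$, the mean of $g_t$ is

$$
\mu_t=\int_0^1\nabla\tilde F\big(x+s\beta(y_t-x)\big)\,ds,\qquad\|\mu_t\|\le G.
$$

Let $\mathbb E_t$ denote expectation given the history before $y_t$ is drawn. Put $\bar y_t=\mathbb E_ty_t=-\nabla\Phi_t(S_{t-1})$. Since $y_t$ averages $m$ conditionally independent points of $\Omega$, we have $\mathbb E\|y_t-\bar y_t\|\le D/\sqrt m$. Thus

$$
\mathbb E\langle g_t,\bar y_t\rangle=\mathbb E\langle\mu_t,\bar y_t\rangle\ge\mathbb E\langle\mu_t,y_t\rangle-GD/\sqrt m.\tag{13}
$$

For any $S$, the point $Y=\mathcal L(S/t)$ attains $V_t(S)$, so $V_t(S)\le V_{t-1}(S)-h(Y)$. It also satisfies $\min_\Omega h\le h(Y)\le h(x_0)+D\|S\|$, so all values of $h$ below are integrable. Taking $S=S_{t-1}+\sigma Z$ and using convexity of $h$,

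$$
\Phi_t(S_{t-1})\le\Phi_{t-1}(S_{t-1})-\mathbb E_th(y_t).\tag{14}
$$

By definition,

$$
\Phi_t(S_t)=\Phi_t(S_{t-1})-\langle g_t,\bar y_t\rangle+\Psi_{t,S_{t-1}}(g_t).
$$

Apply Lemma 2 conditionally on the past and the query point. Using (13) and (14), and summing over $t$, we get

$$
\mathbb E\Big[\sum_{t=1}^n\big(\langle\mu_t,y_t\rangle+h(y_t)\big)+\Phi_n(S_n)\Big]
\le\sigma w+27\kappa nG^2+\frac{nGD}{\sqrt m}.\tag{15}
$$

**Replacing the estimates by their means.** Consider the martingale $A_t=\sum_{j\le t}(\mu_j-g_j)$, and let $\Psi=\Psi_{0,A_{t-1}}$. The function $v\mapsto\Psi(-2v)$ satisfies the hypothesis of Lemma 2 with constant $4\kappa$. Hence

$$
\begin{aligned}
\mathbb E[\Phi_0(A_t)-\Phi_0(A_{t-1})]&=\mathbb E\Psi(\mu_t-g_t)\\
&\le\tfrac12\mathbb E\Psi(2\mu_t)+\tfrac12\mathbb E\Psi(-2g_t)\le(2\pi+54)\kappa G^2.
\end{aligned}
$$

It follows that $\mathbb E\Phi_0(A_n)\le\sigma w+61\kappa nG^2$.

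Let $\bar\mu=\frac1n\sum_t\mu_t$. Since $n\bar\mu=S_n+A_n$, (12) gives $V_n(n\bar\mu)\le\Phi_n(S_n)+\Phi_0(A_n)$. Combining this with (15) and $\sigma=5G\sqrt n$,

$$
\begin{aligned}
\frac1n\mathbb E\Big[\sum_{t=1}^n\big(\langle\mu_t,y_t\rangle+h(y_t)\big)+V_n(n\bar\mu)\Big]
&\le\frac{2\sigma w}n+\frac{44G^2w}\sigma+\frac{GD}{\sqrt m}\\
&\le\mathcal E:=\frac{19Gw}{\sqrt n}+\frac{GD}{\sqrt m}.
\end{aligned}\tag{16}
$$

**Descent.** Put $\tilde\phi=\tilde F+h$ and

$$
\mathcal W^\Omega(x,g)=\max_{y\in\Omega}[h(x)-h(y)+\langle g,x-y\rangle]=h(x)+\langle g,x\rangle+V_n(ng)/n.
$$

All the points $x_k$ lie in $\Omega\cap{\rm dom}\,h$. The definition of $\mu_t$ and convexity of $h$ give

$$
\tilde\phi\big(x+\beta(y_t-x)\big)-\tilde\phi(x)\le\beta\big[\langle\mu_t,y_t-x\rangle+h(y_t)-h(x)\big].
$$

Write $\bar\mu_k$ for $\bar\mu$ in outer iteration $k$. Averaging over the index $I$ and applying (16),

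$$
\mathbb E[\tilde\phi(x_{k+1})-\tilde\phi(x_k)]\le\beta\big[\mathcal E-\mathbb E\mathcal W^\Omega(x_k,\bar\mu_k)\big].
$$

Since $|\tilde F-F|\le G\nu\sqrt d$, summing over $k$ yields

$$
\frac1K\sum_{k=0}^{K-1}\mathbb E\mathcal W^\Omega(x_k,\bar\mu_k)
\le\frac{\Delta+2G\nu\sqrt d}{\beta K}+\mathcal E
\le\frac{2D\Delta}{\delta K}+\frac{GD}{2\sqrt m}+\mathcal E.\tag{17}
$$

**Passing to the Goldstein subdifferential.** The vector $\bar\mu_k$ is an average of vectors $\mathbb E\nabla F(y+\nu Z)$ with $\|y-x_k\|\le\beta D=\delta/2$. Conditioned on $\nu\|Z\|\le\delta/2$, each such mean lies in the closed convex set $\partial_\delta F(x_k)$. By Markov's inequality,

$$
{\rm dist}\big(\bar\mu_k,\partial_\delta F(x_k)\big)\le2G\Pr[\nu\|Z\|>\delta/2]\le\frac{4G\nu\sqrt d}\delta=\frac G{2\sqrt m}.
$$

The function $\mathcal W^\Omega(x_k,\cdot)$ is $D$-Lipschitz. By the choice of $\Omega$, it equals $\mathcal W_h(x_k,\cdot)$ on $\mathcal B_d(0,G)$. Therefore

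$$
\min_{g\in\partial_\delta F(x_k)}\mathcal W_h(x_k,g)\le\mathcal W^\Omega(x_k,\bar\mu_k)+\frac{GD}{2\sqrt m}.
$$

Together with (17), this proves (4).

The stated choices of $K$, $n$ and $m$ make each term of (4) at most $\epsilon/3$. The restriction on $\epsilon$ and the bound $w\ge D/\sqrt{2\pi}$ ensure that rounding up changes the counts only by constant factors. ∎
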